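\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{assume}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}

\def\ve{{\bm{e}}}
\def\vg{{\bm{g}}}
\def\vs{{\bm{s}}}
\def\vv{{\bm{v}}}
\def\vw{{\bm{w}}}
\def\vx{{\bm{x}}}
\def\mB{{\bm{B}}}
\def\mD{{\bm{D}}}
\def\mF{{\bm{F}}}
\def\mI{{\bm{I}}}
\def\mJ{{\bm{J}}}
\def\mP{{\bm{P}}}
\def\mR{{\bm{R}}}
\def\mS{{\bm{S}}}
\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\cN{\mathcal{N}}
\def\algname{\texttt{AAA}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}
\title{Anderson Acceleration Without Restart: A Short Proof of the $n$-Step Super Quadratic Convergence Rate}
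\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of Ye, Lin, Chang and Zhang that greedy and random Adjusted Anderson Acceleration converge at an $n$-step super quadratic rate.
The original proof combines a contraction analysis of the Jacobian error with a separate $n$-step analysis.
We show that a single estimate over at most $n$ steps does both jobs.
For the greedy version, the estimate comes from measuring the Jacobian error after its longest columns have been deleted.
For the random version, it comes from the distance between a random unit vector and a hyperplane, and no theorem on random matrices is needed.
The theorem is recovered with its original hypotheses and rates.
Furthermore, the prefactor of the $n$-step bound improves from order $\sqrt n$ to an absolute constant in the greedy case and from order $n$ to order $\sqrt n$ in the random case, where the restriction on the dimension also disappears.
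\end{abstract}

\section{Introduction}

We study the local convergence of a quasi-Newton method for the system
\begin{equation}\label{eq:prob}
\mF(\vx)=\bm{0},
\end{equation}
where $\mF:\RR^n\to\RR^n$ is differentiable with Jacobian $\mJ(\vx)$.

Anderson's acceleration \cite{anderson} and Broyden's method \cite{broyden} are two classical and closely related \cite{fang} ways to solve Eq.~\eqref{eq:prob}.
Broyden's method converges superlinearly \cite{bdm} and $2n$-step quadratically \cite{gay}, and its projected variant converges superlinearly when it is restarted \cite{gayschnabel}.
The adjoint Broyden updates of Schlenkrich, Griewank and Walther \cite{sgw} use products with the transposed Jacobian, and one of them attains the R-order given by the positive root of $\lambda^{n+1}=\lambda^n+1$ \cite{gsw}.
Choosing the update direction greedily or randomly leads to explicit superlinear rates, both in minimization \cite{rn,lyz} and for nonlinear equations \cite{ylz}.
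Lately, doubly exponential convergence from an arbitrary initial point has been obtained for a BFGS method \cite{pairs}.

Ye, Lin, Chang and Zhang \cite{source} introduced Adjusted Anderson Acceleration (\algname), which needs no restart.
Their main theorem \cite[Theorem~4.12]{source} bounds $\norm{\vx_{k+n+1}-\vx_*}/\norm{\vx_k-\vx_*}^2$ by an explicit quantity that decays geometrically in $k$.
Their proof is the only one we know of.
After establishing linear convergence, it runs two separate analyses.
The first shows that each update contracts the Jacobian error in expectation, builds a potential function from this, and passes to a high-probability bound by a lemma of Lin, Ye and Zhang.
The second bounds the Jacobian error after $n$ steps.
In the greedy case, it depends on whether a direction repeats. In the random case, it uses chi-square concentration and the theorem of Rudelson and Vershynin \cite{rv} on the smallest singular value.

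This paper proves the whole theorem from linear convergence and one further lemma (Lemma~\ref{lem:key}). There are three simplifications.
First, for the greedy method, we ignore the $j$ longest columns of the Jacobian error when $j$ steps remain. The resulting quantity starts at zero, ends at the Frobenius norm, and grows only by the change of the true Jacobian, whether or not directions repeat.
Second, for the random method, we expand the error in the basis dual to the last $n$ directions, so that a bound on the one-dimensional Gaussian density suffices.
Third, the contraction analysis can be dropped. The Jacobian error at time $t>n$ is controlled by $\norm{\vx_{t-n}-\vx_*}$, which already decays like $2^{-t}$, faster than the rate $(1-\frac1{4n})^t$ in the theorem.
No result from the works cited here is used in the proofs.

\section{Preliminaries}

\subsection{Notation}
The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector or the spectral norm of a matrix, and $\norm{\cdot}_F$ for the Frobenius norm.
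The coordinate vectors of $\RR^n$ are $\ve_1,\dots,\ve_n$, the identity matrix is $\mI$, and $[n]:=\{1,\dots,n\}$. Logarithms are natural.
Following \cite{source}, a sequence $\vx_k\to\vx_*$ has an \emph{$n$-step super quadratic} rate if $\norm{\vx_{k+n+1}-\vx_*}\le q_k\norm{\vx_k-\vx_*}^2$ with $q_k\to0$.

\subsection{Two Assumptions}
Fix a solution $\vx_*$ of Eq.~\eqref{eq:prob} and write $\mJ_*:=\mJ(\vx_*)$. The two assumptions of \cite{source} are in force throughout.

\begin{assume}\label{ass:lip}
For all $\vx$, we have $\norm{\mJ(\vx)-\mJ_*}_F\le M\norm{\vx-\vx_*}$.
\end{assume}

\begin{assume}\label{ass:inv}
The matrix $\mJ_*$ is invertible. We write $c:=\norm{\mJ_*^{-1}}$.
\end{assume}

By the mean value inequality on the segment from $\vx_*$ to $\vx$, Assumption~\ref{ass:lip} gives
\begin{equation}\label{eq:taylor}
\norm{\mF(\vx)-\mJ_*(\vx-\vx_*)}\le\tfrac12M\norm{\vx-\vx_*}^2.
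\end{equation}

\subsection{Algorithm Description}
Algorithm~\ref{algo} is the method of \cite{source}, written in terms of a projector.
Its matrix update is an adjoint Broyden update \cite{sgw} with adjoint direction $\mR_k\vs_k$.
We normalize the Gaussian direction, which does not change $\mP_k$. Thus $\norm{\vs_k}=1$ in both versions.

\begin{algorithm}[ht]
\caption{Greedy or Random \algname~Method \cite{source}.}\label{algo}
\begin{algorithmic}[1]
\STATE Input: $\vx_0$ and $\mB_0$.
\FOR{$k\ge0$}
\STATE Set $\vx_{k+1}=\vx_k-\mB_k^{-1}\mF(\vx_k)$, $\mJ_k=\mJ(\vx_k)$ and $\mR_k=\mB_k-\mJ_k$.
\STATE \textit{Greedy}: let $\vs_k$ maximize $\norm{\mR_k\vs}$ over $\vs\in\{\ve_1,\dots,\ve_n\}$.\\
\textit{Random}: let $\vs_k=\vg_k/\norm{\vg_k}$, where $\vg_k\sim\cN(0,\mI)$ is drawn independently.
\STATE Set $\mB_{k+1}=\mB_k-\mP_k\mR_k$, where $\mP_k$ is the orthogonal projector onto the span of $\mR_k\vs_k$ (so $\mP_k=\bm{0}$ if $\mR_k\vs_k=\bm{0}$).
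\ENDFOR
\end{algorithmic}
\end{algorithm}

The definition of the update immediately gives
\begin{equation}\label{eq:rec}
\mR_{k+1}=(\mI-\mP_k)\mR_k+(\mJ_k-\mJ_{k+1}),\qquad(\mI-\mP_k)\mR_k\vs_k=\bm{0},\qquad\norm{\mI-\mP_k}\le1.
\end{equation}

\section{The Greedy Update From the Perspective of Column Deletion}

In this section, we introduce the measure of progress for the greedy method.
It is the best $j$-term approximation error, a standard notion in approximation theory \cite{devore}, applied to the columns of a matrix.

\begin{defn}
For $\mR\in\RR^{n\times n}$ and $0\le j\le n$, let $\tau_j(\mR)$ be the Frobenius norm of $\mR$ after $j$ longest columns have been deleted, that is,
\[
\tau_j(\mR):=\min_{T\subseteq[n],\ |T|=j}\Big(\sum_{i\notin T}\norm{\mR\ve_i}^2\Big)^{1/2}.
\]
\end{defn}

Since the $n-j$ shortest columns are kept, we have
\begin{equation}\label{eq:avg}
\tau_0(\mR)=\norm{\mR}_F,\qquad\tau_j(\mR)\le\sqrt{1-j/n}\,\norm{\mR}_F.
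\end{equation}
The next proposition says that one greedy step is worth one deletion.

\begin{prop}\label{prop:delete}
Let $\mR\ve_p$ be a longest column of $\mR$, and let $\mP$ be the orthogonal projector onto its span. Then for every $\mD\in\RR^{n\times n}$ and $0\le j<n$,
\[
\tau_j\big((\mI-\mP)\mR+\mD\big)\le\tau_{j+1}(\mR)+\norm{\mD}_F.
\]
\end{prop}
\begin{proof}
Let $T\ni p$ index $j+1$ longest columns of $\mR$, and delete the $j$ columns indexed by $T\setminus\{p\}$.
Column $p$ of $(\mI-\mP)\mR$ is zero, and no column is longer than it was in $\mR$.
Hence what remains of $(\mI-\mP)\mR$ has Frobenius norm at most $\tau_{j+1}(\mR)$.
What remains of $\mD$ has Frobenius norm at most $\norm{\mD}_F$, and the triangle inequality finishes the proof.
\end{proof}

\begin{remark}
For a linear equation we have $\mD=\bm{0}$ at every step, so the greedy method satisfies $\norm{\mR_k}_F^2\le\tau_k(\mR_0)^2\le(1-k/n)\norm{\mR_0}_F^2$ for $k\le n$.
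The factor $1-k/n$ is known from \cite[Theorem~4.3]{source} and, for the SR1 update, from \cite{lyz}.
Those arguments rely on the growing kernel of the error, which a changing Jacobian destroys. The quantity $\tau_j$ is stable under such changes.
\end{remark}

\section{$n$-Step Super Quadratic Convergence for General Nonlinear Equations}

In this section, we first prove linear convergence, then bound the Jacobian error over $n$ steps, and finally deduce the theorem. We write
\[
r_k:=\norm{\vx_k-\vx_*},\qquad\sigma_k:=\norm{\mB_k-\mJ_*}_F,\qquad\eta_k:=\sigma_k+\tfrac12Mr_k,\qquad d_k:=\tfrac32Mr_k.
\]
Assumption~\ref{ass:lip} and the triangle inequality give
\begin{equation}\label{eq:eta}
\eta_k\le\norm{\mR_k}_F+d_k,\qquad\norm{\mR_0}_F\le\sigma_0+Mr_0.
\end{equation}
They also show that, if $r_{t+1}\le r_t/2$ for $a\le t<b$, then
\begin{equation}\label{eq:drift}
\norm{\mJ_t-\mJ_{t+1}}_F\le d_t\quad(a\le t<b),\qquad\sum_{t=a}^bd_t\le3Mr_a.
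\end{equation}

The first lemma is a bounded deterioration argument in the sense of \cite{bdm}.
Its counterparts are Lemmas~4.7 and~4.8 and a step in the proof of Lemma~4.11 in \cite{source}; see also \cite[Lemmas~5.1 and~5.3]{ylz}.

\begin{lemma}\label{lem:basic}
Suppose that $c(\sigma_0+4Mr_0)\le1/3$. Then, for any unit directions, every $\mB_k$ is invertible, $\eta_k\le\sigma_0+4Mr_0$, and
\begin{equation}\label{eq:step}
r_{k+1}\le\tfrac32c\,\eta_kr_k\le r_k/2.
\end{equation}
Furthermore, for all $0\le a<b$,
\begin{equation}\label{eq:her}
\norm{\mR_b\vs_a}+d_b\le3Mr_a.
\end{equation}
\end{lemma}
\begin{proof}
Suppose inductively that Eq.~\eqref{eq:step} holds at all steps before $k$. By Eqs.~\eqref{eq:rec}, \eqref{eq:eta} and \eqref{eq:drift},
\[
\sigma_k\le\eta_k\le\norm{\mR_0}_F+\sum_{t=0}^kd_t\le\sigma_0+4Mr_0\le\frac1{3c}.
\]
Hence $\norm{\mB_k\vv}\ge(\frac1c-\sigma_k)\norm{\vv}\ge\frac2{3c}\norm{\vv}$ for all $\vv$, so $\mB_k$ is invertible with $\norm{\mB_k^{-1}}\le\frac32c$. By Eq.~\eqref{eq:taylor}, the vector
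\[
\mB_k(\vx_{k+1}-\vx_*)=(\mB_k-\mJ_*)(\vx_k-\vx_*)-\big(\mF(\vx_k)-\mJ_*(\vx_k-\vx_*)\big)
\]
has norm at most $\eta_kr_k$. This proves Eq.~\eqref{eq:step}, and so Eq.~\eqref{eq:drift} holds for all $a\le b$.

Finally, Eq.~\eqref{eq:rec} gives $\norm{\mR_{a+1}\vs_a}\le d_a$ and $\norm{\mR_{t+1}\vs_a}\le\norm{\mR_t\vs_a}+d_t$. Summing and using Eq.~\eqref{eq:drift}, we obtain Eq.~\eqref{eq:her}.
\end{proof}

The second lemma shows that the method forgets its Jacobian error within $n$ steps.

\begin{lemma}\label{lem:key}
Suppose that $c(\sigma_0+4Mr_0)\le1/3$, and let $k\ge0$.
\begin{enumerate}
\item {\bf For the greedy method}, we have for $0\le m\le n$
\begin{equation}\label{eq:greedy}
\eta_{k+m}\le\sqrt{1-m/n}\,\norm{\mR_k}_F+\sum_{t=k}^{k+m}d_t,\qquad\mbox{and in particular}\quad\eta_{k+n}\le3Mr_k.
\end{equation}
\item {\bf For the random method}, given $0<\delta<1$, we have with probability at least $1-\delta$
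\begin{equation}\label{eq:random}
\eta_{k+n}\le36\sqrt n\,\delta^{-1}Mr_k.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
{\bf For the greedy method}, apply Proposition~\ref{prop:delete} to Eq.~\eqref{eq:rec} $m$ times:
\[
\tau_0(\mR_{k+m})\le\tau_1(\mR_{k+m-1})+d_{k+m-1}\le\dots\le\tau_m(\mR_k)+\sum_{t=k}^{k+m-1}d_t.
\]
Now Eq.~\eqref{eq:greedy} follows from Eqs.~\eqref{eq:avg}--\eqref{eq:drift}.

{\bf For the random method}, the matrix $\mS=[\vs_k,\dots,\vs_{k+n-1}]$ is almost surely invertible.
Let $\vw_0^\top,\dots,\vw_{n-1}^\top$ be the rows of $\mS^{-1}$, and let $h_i\le1$ be the distance from $\vs_{k+i}$ to the hyperplane spanned by the other columns of $\mS$.
Since $\vw_i$ is normal to this hyperplane and $\vw_i^\top\vs_{k+i}=1$, we have $\norm{\vw_i}=1/h_i$, a standard identity (see, e.g., \cite{tv}).
The expansion $\mR_{k+n}=\sum_i(\mR_{k+n}\vs_{k+i})\vw_i^\top$ therefore gives
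\begin{equation}\label{eq:dual}
\eta_{k+n}\stackrel{\eqref{eq:eta}}{\le}\sum_{i=0}^{n-1}\frac{\norm{\mR_{k+n}\vs_{k+i}}+d_{k+n}}{h_i}\stackrel{\eqref{eq:step},\eqref{eq:her}}{\le}3Mr_k\sum_{i=0}^{n-1}\frac{2^{-i}}{h_i}.
\end{equation}
By independence and rotation invariance, $h_i$ is distributed as $|g|/\sqrt{g^2+\norm{\vg'}^2}$, where $(g,\vg')\in\RR\times\RR^{n-1}$ is standard Gaussian.
The density of $|g|$ is at most $\sqrt{2/\pi}$, and $\EE\norm{\vg'}\le\sqrt n$. Thus, for $0<\epsilon\le1/2$,
\[
\PP(h_i\le\epsilon)=\PP\Big(|g|\le\frac{\epsilon\norm{\vg'}}{\sqrt{1-\epsilon^2}}\Big)\le\sqrt{\frac2\pi}\cdot\frac{\epsilon\sqrt n}{\sqrt{1-\epsilon^2}}\le\epsilon\sqrt n.
\]
Since $\sum_{i\ge0}(2/3)^i=3$, with probability at least $1-\delta$ we have $h_i>\frac{\delta}{3\sqrt n}(2/3)^i$ for every $i$.
Substituting this in Eq.~\eqref{eq:dual} and using $\sum_{i\ge0}(3/4)^i=4$ proves Eq.~\eqref{eq:random}.
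\end{proof}

Inserting these bounds into Eq.~\eqref{eq:step} yields the main theorem of \cite{source}, with smaller prefactors.

\begin{thm}\label{thm:main}
Suppose that $c(\sigma_0+4Mr_0)\le1/3$ and $ncMr_0\le1/24$, and let $k\ge0$.
\begin{enumerate}
\item {\bf For the greedy method}, put $\rho_t:=\frac32\left(1-\frac1{4n}\right)^tc(\sigma_0+3Mr_0)$. Then
\begin{equation}\label{eq:main1}
r_{k+n+1}\le\min\left\{\tfrac92,\,3\sqrt n\right\}cM\Big(\prod_{t=k}^{k+n-1}\rho_t\Big)r_k^2.
\end{equation}
If $\vs_{k+i}=\vs_{k+j}$ for some $0\le i<j\le n-1$, then also
\begin{equation}\label{eq:main2}
r_{k+n+1}\le r_{k+j+1}\le\tfrac92\sqrt n\,cM\Big(\prod_{t=k+i}^{k+j-1}\rho_t\Big)r_{k+i}^2\le\tfrac92\sqrt n\,cM\Big(\prod_{t=k+i}^{k+j-1}\rho_t\Big)r_k^2.
\end{equation}
\item {\bf For the random method}, given $0<\delta<1$, put
\[
\rho'_t:=\min\Big\{24n^2\delta^{-1}\Big(1-\frac1{4n+1}\Big)^tc(\sigma_0+3Mr_0),\ \frac12\Big\}.
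\]
Then with probability at least $1-2\delta$,
\begin{equation}\label{eq:main3}
r_{k+n+1}\le54\sqrt n\,\delta^{-1}cM\Big(\prod_{t=k}^{k+n-1}\rho'_t\Big)r_k^2.
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
Let $A_t:=(1-\frac1{4n})^t(\sigma_0+3Mr_0)$, so that $\rho_t=\frac32cA_t$. Bernoulli's inequality gives
\begin{align}
A_t&\ge\Big(1-\frac t{4n}\Big)(\sigma_0+Mr_0)+\tfrac32Mr_0&&\mbox{for }t\le n,\label{eq:early}\\
A_t&\ge(3/4)^{t-n+1}\,3Mr_0\ge2^{n-t}\,3Mr_0\ge3Mr_{t-n}&&\mbox{for }t>n.\label{eq:late}
\end{align}

{\bf For the greedy method}, we check that $\eta_t\le A_t$ for all $t$.
This is clear for $t=0$, and it follows from Eqs.~\eqref{eq:greedy} and \eqref{eq:late} for $t>n$.
For $1\le t\le n$, Eq.~\eqref{eq:step} and $ncMr_0\le1/24$ give $3Mr_1\le\frac3{16n}\eta_0\le\frac t{4n}(\sigma_0+Mr_0)$. Hence Eq.~\eqref{eq:greedy}, started at time $0$, yields
\[
\eta_t\le\Big(1-\frac t{2n}\Big)(\sigma_0+Mr_0)+\tfrac32Mr_0+3Mr_1\stackrel{\eqref{eq:early}}{\le}A_t.
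\]
By Eq.~\eqref{eq:step}, we conclude that $r_{t+1}\le\rho_tr_t$ for all $t$, and so for $a<b$,
\begin{equation}\label{eq:chain}
r_{b+1}\le\tfrac32c\,\eta_b\Big(\prod_{t=a}^{b-1}\rho_t\Big)r_a.
\end{equation}

Taking $(a,b)=(k,k+n)$ proves Eq.~\eqref{eq:main1}, because $\eta_{k+n}\le\min\{3,2\sqrt n\}Mr_k$.
Indeed, for $n\ge3$ this is Eq.~\eqref{eq:greedy}; for $n=2$ the sum in Eq.~\eqref{eq:greedy} is at most $\frac{21}8Mr_k$; and for $n=1$ we have $\mB_{k+1}=\mJ_k$, so $\eta_{k+1}\le\frac54Mr_k$.

Taking $(a,b)=(k+i,k+j)$ proves Eq.~\eqref{eq:main2}, because $r_t$ is nonincreasing and, as in \cite{source}, $\mR_b\vs_a=\mR_b\vs_b$ is a longest column of $\mR_b$, so that
\[
\eta_b\stackrel{\eqref{eq:eta}}{\le}\sqrt n\norm{\mR_b\vs_a}+d_b\stackrel{\eqref{eq:her}}{\le}3\sqrt n\,Mr_a.
\]

{\bf For the random method}, we claim that with probability at least $1-\delta$,
\[
\eta_t\le12n^{3/2}\delta^{-1}A_t\qquad\mbox{for all }k\le t<k+n.
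\]
For $t\le n$ this always holds, since $\eta_t\le\sigma_0+4Mr_0\le2A_t$ by Lemma~\ref{lem:basic} and Eq.~\eqref{eq:early}.
For each $t>n$ it fails with probability at most $\delta/n$, by Eq.~\eqref{eq:late} and by Eq.~\eqref{eq:random} with $(t-n,\delta/n)$ in place of $(k,\delta)$.
A union bound proves the claim.
On this event, Eq.~\eqref{eq:step} gives $r_{t+1}\le\min\{18n^{3/2}\delta^{-1}cA_t,\frac12\}\,r_t\le\rho'_tr_t$ for $k\le t<k+n$, and therefore
\[
r_{k+n+1}\le\tfrac32c\,\eta_{k+n}\Big(\prod_{t=k}^{k+n-1}\rho'_t\Big)r_k.
\]
One more use of Eq.~\eqref{eq:random}, with failure probability $\delta$, proves Eq.~\eqref{eq:main3}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} has the same hypotheses as \cite[Theorem~4.12]{source} and implies each of its assertions.
The greedy part of that theorem is Eq.~\eqref{eq:main2} with $6$ in place of $\frac92$, together with Eq.~\eqref{eq:main1} with the prefactor $3\sqrt n$ when no direction repeats.
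The random part is Eq.~\eqref{eq:main3} with $12c_1(n+4\log(2n/\delta))$ in place of $54\sqrt n$, under the extra condition $n\ge\log_{c_2}(\delta/4)$, where $c_1>1$ and $c_2\in(0,1)$ are constants from \cite{rv}.
It is vacuous unless $\delta<1/2$, and in that case
\[
54\sqrt n\le12\big(n+(9/4)^2\big)\le12(n+4\log4)\le12c_1\big(n+4\log(2n/\delta)\big).
\]
The definition of $\rho'_t$ is printed in \cite{source} with the exponent $k$ instead of $t$. Since $t\ge k$ in the product, our bound covers that version too.
\end{remark}

\begin{remark}
The condition $ncMr_0\le1/24$ was used only once, to match the particular factors $\rho_1,\dots,\rho_n$.
Under $c(\sigma_0+4Mr_0)\le1/3$ alone, Eqs.~\eqref{eq:step} and \eqref{eq:greedy} show that the greedy method satisfies
\[
r_{k+n+1}\le\tfrac92cM\,r_k\,r_{k+n}\qquad\mbox{for every }k\ge0,
\]
and neither the initial condition nor the constant involves $n$.
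This inequality gives $r_{t+1}=o(r_t)$, and hence $r_{k+n+1}=o(r_k^2)$, which is already the $n$-step super quadratic rate.
\end{remark}

\section{Conclusion}

We have proved the $n$-step super quadratic convergence of greedy and random \algname~from one fact: after $n$ updates, the Jacobian error is controlled by how much the true Jacobian has moved during those updates.
Column deletion establishes this for the greedy version, and a dual basis expansion establishes it for the random version.
The same estimate supplies both the quadratic factor and the geometric decay in the theorem.
The contraction in expectation, its conversion to a tail bound, chi-square concentration and the smallest singular value theorem are therefore no longer needed.

\begin{thebibliography}{99}

\bibitem{anderson}
D.~G. Anderson.
Iterative procedures for nonlinear integral equations.
\emph{Journal of the ACM}, 12:547--560, 1965.

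\bibitem{broyden}
C.~G. Broyden.
A class of methods for solving nonlinear simultaneous equations.
\emph{Mathematics of Computation}, 19:577--593, 1965.

\bibitem{bdm}
C.~G. Broyden, J.~E. Dennis, and J.~J. Mor\'e.
On the local and superlinear convergence of quasi-Newton methods.
\emph{Journal of the Institute of Mathematics and Its Applications}, 12:223--245, 1973.

\bibitem{devore}
R.~A. DeVore.
Nonlinear approximation.
\emph{Acta Numerica}, 7:51--150, 1998.

\bibitem{fang}
H.~Fang and Y.~Saad.
Two classes of multisecant methods for nonlinear acceleration.
\emph{Numerical Linear Algebra with Applications}, 16:197--221, 2009.

\bibitem{gay}
D.~M. Gay.
Some convergence properties of Broyden's method.
\emph{SIAM Journal on Numerical Analysis}, 16:623--630, 1979.

\bibitem{gayschnabel}
D.~M. Gay and R.~B. Schnabel.
Solving systems of nonlinear equations by Broyden's method with projected updates.
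In \emph{Nonlinear Programming 3}, pages 245--281. Academic Press, 1978.

\bibitem{gsw}
A.~Griewank, S.~Schlenkrich, and A.~Walther.
A quasi-Newton method with optimal r-order without independence assumption.
Matheon preprint, 2006.

\bibitem{lyz}
D.~Lin, H.~Ye, and Z.~Zhang.
Explicit convergence rates of greedy and random quasi-Newton methods.
\emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2104.08764.

\bibitem{pairs}
\emph{Optimal curvature pairs for BFGS: Global superlinear and doubly exponential convergence}.
Preprint, arXiv:2612.45875.

\bibitem{rn}
A.~Rodomanov and Y.~Nesterov.
Greedy quasi-Newton methods with explicit superlinear convergence.
\emph{SIAM Journal on Optimization}, 31:785--811, 2021.

\bibitem{rv}
M.~Rudelson and R.~Vershynin.
The Littlewood--Offord problem and invertibility of random matrices.
\emph{Advances in Mathematics}, 218:600--633, 2008.

\bibitem{sgw}
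S.~Schlenkrich, A.~Griewank, and A.~Walther.
On the local convergence of adjoint Broyden methods.
\emph{Mathematical Programming}, 121:221--247, 2010.

\bibitem{tv}
T.~Tao and V.~Vu, with an appendix by M.~Krishnapur.
Random matrices: Universality of ESDs and the circular law.
\emph{Annals of Probability}, 38:2023--2065, 2010.

\bibitem{source}
H.~Ye, D.~Lin, X.~Chang, and Z.~Zhang.
Anderson acceleration without restart: A novel method with $n$-step super quadratic convergence rate.
arXiv:2403.16734, 2024.

\bibitem{ylz}
H.~Ye, D.~Lin, and Z.~Zhang.
Greedy and random Broyden's methods with explicit superlinear convergence rates in nonlinear equations.
arXiv:2110.08572, 2021.

\end{thebibliography}
\end{document}
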